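# Short Proofs of the Risk Bound and the Descent Inequality for a Lattice Edit Distance Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give short, self-contained proofs of the two theorems behind the Minimum Bayes Risk decoder of Xu, Povey, Mangu and Zhu. The first identifies their lattice recursion with a minimum over alignments, so that it bounds the Bayes Risk from above when its symmetry-breaking constant $\delta$ is nonnegative. The second says that, among hypotheses of a fixed length, this bound falls at least as much as an auxiliary function does. We obtain the first by exchanging two minimizations, for every $\delta$ rather than only $\delta=0$, and the second by multiplying one vector inequality by the output of the backward pass. The full decoding loop also changes the length of the hypothesis. We prove that it terminates for $0\le\delta<\delta_0$, where $\delta_0>0$ depends on the lattice, and show by example that no single $\delta_0$ serves for all lattices.

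*Keywords:* Speech Recognition, Minimum Bayes Risk Decoding, Edit Distance

## 1. Introduction

A Minimum Bayes Risk (MBR) decoder looks for the word sequence

$$W^*=\operatorname{argmin}_W\sum_{W'}P(W'|\mathcal X)\,L(W',W),\tag{1}$$

where $\mathcal X$ is the observed speech, $L$ is the Levenshtein edit distance, and the posterior is usually represented by a lattice. Xu, Povey, Mangu and Zhu [11] replace the sum in (1) by a quantity $\hat L$ computed in a forward pass over the lattice. They then improve the hypothesis using statistics from a backward pass.

Their main result is that this update improves a bound on the Bayes Risk. It has two halves: Theorem 1 and Corollary 1 of [11] give the bound, and Theorem 2 gives the improvement. We prove all three at full strength and keep their numbering.

Corollary 2 of [11] further asserts that the whole decoding loop is monotone and terminates. Its proof does not treat the step that normalizes the empty symbols in the hypothesis, and for $\delta>0$ the assertion can be false. We prove a corrected version.

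Section 2 reviews earlier work and Section 3 outlines the argument. Sections 4 and 5 fix notation, Sections 6 and 7 define the algorithm, and Section 8 concludes. Appendix A proves the bound, Appendix B proves descent and termination, and Appendix C gives the counterexample.

## 2. Previous work

Expected word error was first minimized over N-best lists [9], and soon afterwards over lattices [3, 5]. The recursion studied here comes from [11]; an earlier version [10] used a looser bound.

The only proofs of the two theorems that we know of are those in [11]. There, Theorem 1 rests on two opposite inequalities, each proved by taking an earliest violation and examining five cases. Theorem 2 is proved by building a chain of auxiliary functions, one for each entry of the dynamic programming table, and comparing neighbors in six cases.

Our tools are standard elsewhere. The induction in Appendix A is Bellman's [1]. Multiplying a Bellman inequality by occupation probabilities is weak duality for Markov decision processes [6, 8]. The same calculation gives the performance difference lemma [4], which appears in vector form in [2, Lemma 2]. Mensch and Blondel [7] interpret the backward pass of a dynamic program as a random walk and relate it to subgradients. Our contribution is to apply these ideas to the recursion of [11]. No result from any of these works is assumed.

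## 3. Our approach

The forward pass uses only minima and weighted averages, and two observations about it suffice.

First, advancing one position in the hypothesis never costs more than leaving that symbol unmatched, and this inequality survives averaging. As a result, the three-way minimum on an arc equals a single minimum over the position at which the arc starts. Choosing those positions is the same as choosing an alignment, which gives Theorem 1.

Second, if we freeze the choice made in each minimum, the recursion becomes a linear system. For any other hypothesis of the same length, it holds as a system of inequalities. The backward pass solves the transposed system, and multiplying the two together gives Theorem 2.

## 4. Levenshtein edit distance

A symbol is a word or the empty symbol $\epsilon$. Let $l(x,y)$ be $0$ if $x=y$ and $1$ otherwise. We write $\emptyset$ for the empty sequence, and $R_i^j$ for $(r_i,\ldots,r_j)$, which is empty if $i>j$.

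Fix a real constant $\delta$; in [11] it is zero or small and positive. Put $L_\delta(\emptyset,\emptyset)=0$, and otherwise

$$L_\delta(A,B)=\min\left\{\begin{array}{l}L_\delta(A^-,B^-)+l(x,y)\\ L_\delta(A^-,B)+l(x,\epsilon)+\delta\\ L_\delta(A,B^-)+l(\epsilon,y)\end{array}\right\},\tag{2}$$

where $x,y$ are the last symbols of $A,B$, and $A^-,B^-$ are what remains when they are removed. Here and below, lines that refer to a nonexistent symbol are omitted.

The Levenshtein distance is $L=L_0$. Unrolling (2) expresses $L_\delta$ as the least cost of a sequence of edits. Edit sequences can be concatenated, so for $\delta\ge0$,

$$L(AA',BB')\le L(A,B)+L_\delta(A',B').\tag{3}$$

## 5. Lattices

A lattice $\mathcal L$ is a finite directed acyclic graph with nodes $1,\ldots,N$ in topological order. Node $1$ is its only source and node $N$ its only sink. An arc $a$ runs from $\mathrm s(a)$ to $\mathrm e(a)$ and carries a symbol $w(a)$ and a likelihood $p(a)>0$. The arcs entering $n$ form the set $\mathrm{pre}(n)$.

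For a path $S$, let $W(S)$ be its symbol sequence and $p(S)$ the product of its likelihoods. We write $S\in n$ if $S$ runs from $1$ to $n$. Define

$$\alpha(n)=\sum_{S\in n}p(S),\qquad \pi(a)=\frac{\alpha(\mathrm s(a))\,p(a)}{\alpha(\mathrm e(a))}.$$

Thus $\alpha(1)=1$, and grouping paths by their last arc gives $\sum_{a\in\mathrm{pre}(n)}\pi(a)=1$ for $n>1$. The Bayes Risk of a hypothesis $R$ is

$$L(\mathcal L,R)=\frac1{\alpha(N)}\sum_{S\in N}p(S)\,L(W(S),R).\tag{4}$$

## 6. Edit distance recursion on lattices

Let $R=(r_1,\ldots,r_Q)$. A *state* is a pair $(x,q)$, where $x$ is a node or an arc and $0\le q\le Q$. The forward pass [11, Figure 4] gives each state a value:

$$\alpha'_R(1,0)=0,\qquad \alpha'_R(1,q)=\alpha'_R(1,q-1)+l(\epsilon,r_q)\quad(q>0),\tag{5}$$

$$\alpha'_R(a,q)=\min\left\{\begin{array}{l}\alpha'_R(\mathrm s(a),q-1)+l(w(a),r_q)\\ \alpha'_R(\mathrm s(a),q)+l(w(a),\epsilon)+\delta\\ \alpha'_R(a,q-1)+l(\epsilon,r_q)\end{array}\right\},\tag{6}$$

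$$\alpha'_R(n,q)=\sum_{a\in\mathrm{pre}(n)}\pi(a)\,\alpha'_R(a,q)\quad(n>1).\tag{7}$$

At $q=0$ only the middle line of (6) is present. The output is $\hat L(\mathcal L,R)=\alpha'_R(N,Q)$.

## 7. Word sequence optimization

### 7.1. The backward pass

Run the forward pass on the current hypothesis $R'$, and record one minimizing line of (6) at each arc state. Ties may be broken in any way. Table 1 then gives each state its successors. The state $(1,0)$ has none, and has cost $0$.

| State | Successor | Weight | Cost $c_R$ | Statistic |
|---|---|---|---|---|
| $(n,q)$, $n>1$ | $(a,q)$ for each $a\in\mathrm{pre}(n)$ | $\pi(a)$ | $0$ | none |
| $(a,q)$, line 1 | $(\mathrm s(a),q-1)$ | $1$ | $l(w(a),r_q)$ | $\gamma(q,w(a))$ |
| $(a,q)$, line 2 | $(\mathrm s(a),q)$ | $1$ | $l(w(a),\epsilon)+\delta$ | none |
| $(a,q)$, line 3 | $(a,q-1)$ | $1$ | $l(\epsilon,r_q)$ | $\gamma(q,\epsilon)$ |
| $(1,q)$, $q>0$ | $(1,q-1)$ | $1$ | $l(\epsilon,r_q)$ | $\gamma(q,\epsilon)$ |

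*Table 1: Equations (5)–(7) with the choices made for $R'$ frozen. The costs are written for an arbitrary $R$ of length $Q=|R'|$.*

The backward pass starts with mass $1$ at $(N,Q)$, and with all other masses and statistics zero. It visits every state once, before any of its successors. The visited state adds its mass, times the weight, to each successor. It also adds its mass to the statistic in its row, if there is one. We call the final masses $\beta'(x,q)$ and the statistics $\gamma_{R'}(q,s)$.

This is Figure 5 of [11]. The first row of the table is its lines 21 and 25, the next three rows are its lines 22, 23 and 26, and the last row is its lines 31–33.

For $|R|=|R'|$ the auxiliary function is

$$\mathcal Q(R,\mathcal L,R')=\sum_{q=1}^{Q}\sum_s\gamma_{R'}(q,s)\,l(s,r_q).\tag{8}$$

### 7.2. The decoding loop

The decoder [11, Figure 6] starts from the symbols of the most likely path and repeats three steps.

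1. *Normalize.* Rewrite the hypothesis as $R'=(\epsilon,w_1,\epsilon,\ldots,w_k,\epsilon)$, where $w_1,\ldots,w_k$ are its words. For $k=0$ this is $(\epsilon)$.
2. *Update.* Form $R$ by choosing each $r_q$, among the lattice symbols and $\epsilon$, to maximize $\gamma_{R'}(q,\cdot)$.
3. *Test.* Stop if $\Delta\mathcal Q=\sum_q[\gamma_{R'}(q,r'_q)-\gamma_{R'}(q,r_q)]$ is zero.

### 7.3. System combination

With several lattices, the risks, bounds and statistics are averaged with weights $\lambda_i\ge0$. Corollary 1 and Theorem 2 below carry over by taking the same weighted sum of their inequalities.

## 8. Conclusions

The bound of [11] follows from one exchange of minimizations and an induction. The descent inequality follows from one matrix identity. The only part of the original analysis that needs amending concerns normalization, which is harmless at $\delta=0$ but can raise $\hat L$ when $\delta>0$. Our example of this is a constructed near-tie, and it does not conflict with the fast convergence on speech data reported in [11].

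## Appendix A. Proof of the bound

As in [11], an *alignment* $\mathcal A$ assigns to each arc $a$ and end position $q$ a start position $\mathcal A(a,q)\in\{0,\ldots,q\}$. The cost of the empty path under $\mathcal A$ is $L_\delta(\emptyset,R_1^q,\mathcal A)=L_\delta(\emptyset,R_1^q)$. For a path $S$ followed by an arc $a$, it is

$$L_\delta((S,a),R_1^q,\mathcal A)=L_\delta(S,R_1^j,\mathcal A)+L_\delta((w(a)),R_{j+1}^q),\qquad j=\mathcal A(a,q).\tag{A.1}$$

Averaging over paths, put

$$U_{\mathcal A}(n,q)=\frac1{\alpha(n)}\sum_{S\in n}p(S)\,L_\delta(S,R_1^q,\mathcal A),\qquad L_\delta(\mathcal L,R,\mathcal A)=U_{\mathcal A}(N,Q).$$

**Theorem 1.** *For every $\mathcal L$, $R$ and $\delta$,*

$$\hat L(\mathcal L,R)=\min_{\mathcal A}L_\delta(\mathcal L,R,\mathcal A).$$

Theorem 1 of [11] is the case $\delta=0$. Before proving the theorem we note its consequence.

**Corollary 1.** *If $\delta\ge0$, then $\hat L(\mathcal L,R)\ge L(\mathcal L,R)$.*

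Indeed, (3) and (A.1) give $L_\delta(S,R_1^q,\mathcal A)\ge L(W(S),R_1^q)$ by induction on the length of $S$. Now take $q=Q$ and average over $S\in N$.

**Lemma 1.** *For every arc $a$ and every $0\le q\le Q$,*

$$\alpha'_R(a,q)=\min_{0\le j\le q}\left[\alpha'_R(\mathrm s(a),j)+L_\delta((w(a)),R_{j+1}^q)\right].\tag{A.2}$$

*Proof of Lemma 1.* For $q>0$, the inequality

$$\alpha'_R(x,q)\le\alpha'_R(x,q-1)+l(\epsilon,r_q)\tag{A.3}$$

holds at node $1$ by (5), at arcs by the third line of (6), and hence at the other nodes by averaging. Define

$$H(W,q)=\min_{0\le j\le q}\left[\alpha'_R(\mathrm s(a),j)+L_\delta(W,R_{j+1}^q)\right].$$

For $W=\emptyset$ the bracket is nonincreasing in $j$ by (A.3), so $H(\emptyset,q)=\alpha'_R(\mathrm s(a),q)$.

For $W=(w(a))$, expand $L_\delta(W,R_{j+1}^q)$ by (2). The middle line is present for all $j\le q$, and the other two for $j\le q-1$. Minimizing each line over $j$ gives

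$$H(W,q)=\min\left\{\begin{array}{l}H(\emptyset,q-1)+l(w(a),r_q)\\ H(\emptyset,q)+l(w(a),\epsilon)+\delta\\ H(W,q-1)+l(\epsilon,r_q)\end{array}\right\}.$$

This is the recursion (6), including at $q=0$. Therefore $H(W,q)=\alpha'_R(a,q)$. □

*Proof of Theorem 1.* We have $U_{\mathcal A}(1,q)=\alpha'_R(1,q)$ by (5). For $n>1$, group the paths by their last arc and apply (A.1):

$$U_{\mathcal A}(n,q)=\sum_{a\in\mathrm{pre}(n)}\pi(a)\left[U_{\mathcal A}(\mathrm s(a),j_a)+L_\delta((w(a)),R_{j_a+1}^q)\right],\qquad j_a=\mathcal A(a,q).$$

By (7) and Lemma 1, $\alpha'_R$ obeys the same recursion with each bracket minimized over $j_a$. Induction on $n$ gives $U_{\mathcal A}(n,q)\ge\alpha'_R(n,q)$ for every $\mathcal A$, with equality throughout when each $\mathcal A(a,q)$ is a minimizer in (A.2). Take $(n,q)=(N,Q)$. □

## Appendix B. Proof of descent and termination

**Theorem 2.** *For every $\mathcal L$ and $\delta$, every way of breaking ties, and all $R,R'$ of equal length,*

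$$\hat L(\mathcal L,R)-\hat L(\mathcal L,R')\le\mathcal Q(R,\mathcal L,R')-\mathcal Q(R',\mathcal L,R').$$

*Proof of Theorem 2.* Let $P$ be the matrix of weights from states to their successors in Table 1. It is determined by the choices made for $R'$. Regard $\alpha'_R$ and $c_R$ as column vectors indexed by states. A minimum is at most any one of its lines, so (5)–(7) give, entry by entry,

$$\alpha'_R\le P\alpha'_R+c_R,\qquad\text{with equality if }R=R'.\tag{B.1}$$

The final mass of a state is its initial mass plus what it receives. Thus the row vector $\beta'\ge0$ satisfies $\beta'=\mu+\beta'P$, where $\mu$ is the indicator of $(N,Q)$. Hence

$$\hat L(\mathcal L,R)=\mu\,\alpha'_R=\beta'(I-P)\,\alpha'_R\le\beta'c_R,\qquad\text{with equality if }R=R'.\tag{B.2}$$

In Table 1, every state that adds its mass to $\gamma(q,s)$ has cost $l(s,r_q)$, and no other cost involves $R$. So $\beta'c_R=\mathcal Q(R,\mathcal L,R')+C$, with $C$ independent of $R$. Subtracting the case $R=R'$ of (B.2) finishes the proof. □

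Both theorems are now proved. It remains to consider the loop of Section 7.2. Write $\hat L_0$ for $\hat L$ computed with $\delta=0$.

**Corollary 2.** *However ties are broken:*

1. *For every $\delta$, the update step satisfies $\hat L(\mathcal L,R)-\hat L(\mathcal L,R')\le\Delta\mathcal Q\le0$.*
2. *For $\delta=0$, no step of the loop increases $\hat L$, and the loop terminates.*
3. *For each lattice there is a $\delta_0>0$ such that, for $0\le\delta<\delta_0$, no step increases $\hat L_0$, and the loop terminates.*

*Proof of Corollary 2.* (1) The $q$th term of (8) is $\sum_s\gamma_{R'}(q,s)-\gamma_{R'}(q,r_q)$. So the update minimizes (8) and changes it by $\Delta\mathcal Q$. Apply Theorem 2.

(2) We first show that $r_q=\epsilon$ implies $\alpha'_R(x,q)=\alpha'_R(x,q-1)$, by induction on $x$ in topological order. At nodes this follows from (5) and (7). At an arc, the third line of (6) equals $\alpha'_R(a,q-1)$. The first two lines both equal $\alpha'_R(\mathrm s(a),q-1)+l(w(a),\epsilon)$, which is at least $\alpha'_R(a,q-1)$ by the middle line at $q-1$. This completes the induction.

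Each column $\alpha'_R(\cdot,q)$ is determined by the preceding column and $r_q$. Inserting or deleting $\epsilon$ in $R$ therefore leaves $\hat L_0$ unchanged. By part (1), every iteration that does not stop lowers $\hat L_0$ strictly. By Theorem 1, $\alpha(N)\hat L_0$ is a nonnegative integer combination of the finitely many positive numbers $p(S)$. Only finitely many such values lie below the initial one, so the loop stops.

(3) Let $F$ be the set of normalized hypotheses, over the words of the lattice, whose $\hat L_0$ is at most the initial value. This set is finite: by Corollary 1, $\hat L_0(\mathcal L,R)$ is at least the number of words in $R$ minus the length of the longest path.

Each line of (6) is continuous in $\delta$. So there is a $\delta_0>0$ such that, for all hypotheses in $F$ and all states, a line that is not minimal at $0$ is not minimal at any $\delta\in[0,\delta_0)$. The statistics depend on $\delta$ only through the lines chosen. For such $\delta$, an iteration starting in $F$ is therefore an iteration of the $\delta=0$ loop with some choice of ties. By part (2) it leads back to $F$ after normalization, and the loop terminates. □

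## Appendix C. A lattice on which the loop cycles

**Proposition 1.** *Let $0<\delta<1$, and break ties in (6) in favor of the lowest-numbered line, as suggested in [11, Appendix A]. There is a four-node lattice on which the decoding loop never stops, and on which the value of $\hat L$ at the normalized hypothesis increases on every second iteration.*

*Proof of Proposition 1.* Take the six arcs of Table 2. The paths spell "A", the empty sentence, "A B" and "B", with likelihoods $3+\delta$, $3$, $1$ and $1+2\delta$. Their sum is $Z=8+3\delta$. The best path is "A", so the loop begins with $R'=(\epsilon,\mathrm A,\epsilon)$.

Put $u=1/(2+2\delta)$, so that $0<1-2u<\delta$. The table lists the forward values on the arcs. The values at node $1$ are $(0,0,1,1)$, and those at node $3$ are $(u+2\delta,\,u+\delta,\,1-u,\,1-u)$.

| Arc | Symbol | $p(a)$ | $q=0$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|---|---|
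| $1\to4$ | A | $3+\delta$ | $1+\delta$ | $1$ | $0$ | $0^*$ |
| $1\to4$ | $\epsilon$ | $3$ | $\delta$ | $0$ | $1$ | $1$ |
| $1\to2$ | $\epsilon$ | $1$ | $\delta$ | $0$ | $1$ | $1$ |
| $2\to3$ | A | $1$ | $1+2\delta$ | $1+\delta$ | $0$ | $0^*$ |
| $2\to3$ | $\epsilon$ | $1+2\delta$ | $2\delta$ | $\delta$ | $1$ | $1$ |
| $3\to4$ | B | $1$ | $1+u+3\delta$ | $1+u+2\delta$ | $1+u+\delta$ | $2-u$ |

*Table 2: The values $\alpha'_{R'}(a,q)$ for $R'=(\epsilon,\mathrm A,\epsilon)$. For $q>0$, starred entries use line 3 of (6) and all others use line 1.*

The backward pass gives $\gamma(1,\epsilon)=1$ and

$$Z\gamma(2,\mathrm A)=4+\delta,\quad Z\gamma(2,\epsilon)=4+2\delta,\quad Z\gamma(3,\mathrm B)=2+2\delta,\quad Z\gamma(3,\epsilon)=6+\delta.$$

The update therefore produces $(\epsilon,\epsilon,\epsilon)$, with $\Delta\mathcal Q=-\delta/Z$. This normalizes to $(\epsilon)$.

For $R'=(\epsilon)$ the forward values are the columns $q=0,1$ of the same table. All three arcs into node $4$ use line 1 at $q=1$, so

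$$Z\gamma(1,\mathrm A)=3+\delta,\quad Z\gamma(1,\epsilon)=3,\quad Z\gamma(1,\mathrm B)=2+2\delta.$$

Since $\delta<1$, the update produces $(\mathrm A)$, again with $\Delta\mathcal Q=-\delta/Z$. This normalizes to the starting hypothesis. The loop thus alternates forever between $(\epsilon,\mathrm A,\epsilon)$ and $(\epsilon)$, at which $Z\hat L$ equals $6+4\delta$ and $6+7\delta+4\delta^2$ respectively. □
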